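# A speed limit for cooperation in stochastic multiplicative growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents whose wealth grows multiplicatively can profit individually from sharing it. We ask how fast this sharing can become when the growth rates have finite variance and are driven by a reversible Markov environment. For two equivalent agents whose growth-rate difference is positively associated in time, every Nash equilibrium with positive rates is symmetric, and its rate is below half the standard deviation of that difference. The constant is optimal. A formula derived approximately by Fant *et al.* for short correlation times is thus a strict upper bound at all correlation times. For $G$ equivalent agents with independent noises, each a sum of Ornstein–Uhlenbeck processes, the ceiling on a common rate falls as $1/\sqrt{\ln G}$. We construct noises whose growth-optimal common rate has this order. For arbitrary agents with bounded growth-rate differences, the smallest equilibrium rate obeys a ceiling independent of $G$. Without reversibility, no such limit holds in general.

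*Introduction.—* Pooling wealth dampens multiplicative fluctuations and so raises long-term growth [1,2]. Fant, Mazzarisi, Panizon and Grilli [3] found that this benefit can make cooperation stable against cheating. In their model, agent $i$ contributes to a public good at a rate $\alpha_i\in[0,\infty)$ of her choice,

$$\dot x_i=r_i(t)x_i+\frac1G\sum_{j}(\alpha_jx_j-\alpha_ix_i),\tag{1}$$

and her payoff is $g_i=\lim_{t\to\infty}\mathbb E[\ln x_i(t)]/t$.

Under white noise, two equivalent agents outbid each other without bound. The simulations of Ref. [3] indicate that larger groups also cooperate. For Ornstein–Uhlenbeck (OU) growth rates with covariance $\sigma^2e^{-|t|/\tau}/(2\tau)$ and correlation $\rho$ between the two agents, the unified colored noise approximation gave instead a finite equilibrium rate,

$$\alpha_{ess}\sim\frac{\sigma\sqrt{1-\rho}}{2\sqrt\tau}\qquad(\tau\to0).\tag{2}$$

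Equation (1) also describes dispersal between habitats. In a constant environment, mixing lowers growth. This is Karlin's reduction principle [4], which has been extended to models that average over environmental states [5]. Under time-correlated noise an intermediate rate is optimal, as shown by expansions [6], tree approximations [7] and colored noise approximations [8]. Rigorous results cover two switching habitats [9] and the limits of fast and slow environments [10]. We know of no earlier sharp bound on the selected rate that holds at all correlation times, or of one that is uniform in the group size.

In this Letter we prove such bounds. They show how far Eq. (2) can be improved by changing the noise or enlarging the group. All proofs are in the Supplemental Material (SM).

*Selection on the sharing rate.—* Throughout, $r=(r_1,\dots,r_G)$ is stationary and ergodic with finite variance, and its components do not all coincide. When all sharing rates are positive, every agent has the same growth rate $g$ (SM S1). A *cooperative equilibrium* is a Nash equilibrium with positive rates. All partial derivatives of $g$ vanish there.

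Agents are *equivalent* if the law of $r$ is invariant under permutations. We then write $\mu=\mathbb Er_i$, and $g(\alpha)$ for the growth rate when everyone shares at rate $\alpha$. An agent's marginal gain from sharing more is $g'(\alpha)/G$, so selection on a common rate stops at the zeros of $g'$. We denote by $\alpha^*$ any maximizer of $g(\alpha)$.

Our starting point is the identity

$$g'(\alpha)=\mathbb E[1/Z]-1,\qquad Z=\frac1G\sum_iu_iv_i.\tag{3}$$

Here $u_i$ is the wealth of agent $i$ relative to the average, and it depends on past noise. The quantity $v_i$ is the relative long-term value of a unit of wealth in her hands, and it depends on future noise. If $u$ and $v$ are independent, Jensen's inequality favors more sharing. Memory opposes this, because wealth then tends to sit where it is most valuable.

We call the environment *reversible* if $r(t)$ is a function of the state $\omega_t$ of a stationary Markov process obeying detailed balance. The state may contain any number of hidden variables. Given $\omega_0$, the vectors $u$ and $v$ are then independent and identically distributed. This is the property behind reflection positivity [11], and it lets us compare the two effects without solving for the law of $u$.

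*Two equivalent agents.—* Let $h=(r_1-r_2)/2$. We say that $h$ is *positively associated* if bounded increasing functions of finitely many values $h(t)$ have nonnegative covariance. Telegraph noise has this property. By Pitt's theorem [12], so does every Gaussian process with nonnegative covariance.

**Theorem 1.** *Consider two equivalent agents in a reversible environment, with $h$ positively associated. Cooperative equilibria exist, $(\alpha^*,\alpha^*)$ is one of them, and all of them satisfy*

$$\alpha_1=\alpha_2<\sqrt{\operatorname{Var}h}.\tag{4}$$

*Moreover, $g'(\alpha)<0$ for all $\alpha\ge\sqrt{\operatorname{Var}h}$. If $h$ is OU or symmetric telegraph noise with correlation time $\tau$, then $\alpha^*/\sqrt{\operatorname{Var}h}\to1$ as $\tau\sqrt{\operatorname{Var}h}\to0$.*

In the setting of Ref. [3], $\operatorname{Var}h=\sigma^2(1-\rho)/(4\tau)$, so the right-hand sides of Eqs. (2) and (4) coincide. The theorem therefore proves Eq. (2) for the best equilibrium, and shows that it is a strict upper bound for every $\tau$. At a given variance, no mixture of time scales and no non-Gaussian statistics within this class can exceed it.

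*Agents with intrinsic differences.—* When the differences between growth rates are bounded, reversibility alone produces a ceiling. Means, variances and correlations between agents may be arbitrary.

**Theorem 2.** *Let $G\ge2$, and let the environment be reversible with $\max_ir_i-\min_ir_i\le W$. If $\min_i\alpha_i>3W/2$, then $\sum_i\alpha_i\,\partial g/\partial\alpha_i<0$, so some agent gains by sharing less. Every cooperative equilibrium therefore has*

$$\min_i\alpha_i\le\tfrac32W.$$

Telegraph noise in Theorem 1 shows that $3/2$ cannot be replaced by a constant below $1/2$.

*Large groups.—* A larger group offers more diversification, so one might expect it to sustain faster sharing. For independent colored noises the ceiling moves the other way.

**Theorem 3.** *There are absolute constants $K,c>0$ such that the following holds for every $G\ge2$. Let the $r_i$ be independent copies of a Gaussian process with covariance $\sum_kc_ke^{-|t|/\tau_k}$, where the sum is finite and $c_k>0$. Then*

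$$g'(\alpha)<0\quad\text{for all}\quad\alpha\ge K\sqrt{\frac{\operatorname{Var}r_1}{\ln G}}.\tag{5}$$

*Conversely, for OU noise with a suitable $\tau$ of order $\sqrt{\ln G/\operatorname{Var}r_1}$,*

$$\alpha^*\ge c\sqrt{\frac{\operatorname{Var}r_1}{\ln G}}.$$

*If the covariance is held fixed as $G\to\infty$, every zero of $g'$ is $O(1/\ln G)$.*

Every symmetric equilibrium thus lies below the threshold in Eq. (5), and the order of that threshold is optimal. Since $g-\mu$ depends only on the differences $r_i-r_j$, a uniform correlation $\rho$ between agents simply multiplies the variance by $1-\rho$. For the colored noise of Ref. [3], every symmetric equilibrium has

$$\alpha<K\sigma\sqrt{\frac{1-\rho}{2\tau\ln G}}.$$

The intuition is that independent noises average out across the group for a time of order $\ln G$, even if nobody shares. Faster sharing adds little diversification. It does, however, take wealth away from agents whose good luck would have persisted.

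*Role of the assumptions.—* Two examples (SM S6) delimit these results.

First, take $r_1=-r_2=\varepsilon\cos(t+\varphi)$ with a uniform random phase, whose rotation violates detailed balance. There is a cooperative equilibrium whose rate tends to $1$ as $\varepsilon\to0$. The period sets the rate, as is known for mutation rates in periodic environments [13]. Theorem 2 thus needs reversibility.

Second, an intermittent reversible noise can have an arbitrarily small variance while an equilibrium rate stays of order one. Theorem 1 thus needs positive association.

*Discussion.—* In the reversible environments considered here, the amplitude of the instantaneous growth-rate differences limits voluntary sharing. Unbounded cooperation under white noise corresponds to an infinite amplitude. Colored noise and large groups were examined separately in Ref. [3]. Together they drive the symmetric equilibrium rate to zero, however short the correlation time. The benefit of sharing need not vanish with the rate: in the example of Theorem 3 it is at least of order $\sqrt{\ln G\,\operatorname{Var}r_1}$.

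Several questions remain. We have not shown that the equilibrium of a pair is unique. For $G\ge3$, Theorem 3 concerns common rates, and we do not claim that $\alpha^*$ is also a global best response. The best constants in Theorems 2 and 3 are open.

## Supplemental Material

### S1. The growth rate and its derivatives

Let $\pi_i\propto1/\alpha_i$ with $\sum_i\pi_i=1$. Write $\bar f=\sum_i\pi_if_i$, and multiply vectors componentwise. Put $(Qf)_i=\alpha_i(f_i-G^{-1}\sum_jf_j)$. Substituting $x_i=\pi_iyu_i$ with $\bar u=1$ in Eq. (1) gives $\dot y=\overline{ru}\,y$ and the first of the equations

$$\dot u=(r-\overline{ru})u-Qu,\qquad-\dot v=(r-\overline{rv})v-Qv.\tag{S1}$$

The second is the adjoint equation, normalized by $\bar v=1$. Set $Z=\overline{uv}$.

We recall the standard random Perron–Frobenius construction [14]. Propagators over unit time have positive entries, so they contract Hilbert's projective metric. By ergodicity, $u$ converges as its initial time tends to $-\infty$, and $v$ converges as its terminal time tends to $+\infty$. The limits do not depend on the starting vectors, and convergence is locally uniform in the parameters. From now on $u,v$ denote these stationary limits. They are the same functional of the past and of the future noise, respectively.

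Let $w=\max_ir_i-\min_ir_i$ and $w^*=\sup_{t>0}t^{-1}\int_{-t}^0w$. Wiener's maximal ergodic inequality gives $\|w^*\|_p\le\frac p{p-1}\|w\|_p$ for $p>1$. Integrating $\dot u_i\ge\alpha_i/G-(w+\alpha_i)u_i$ yields

$$1/Z\le\max_i1/u_i\le G\,(1+w^*/\min_i\alpha_i).\tag{S2}$$

For equal rates $\sum_ju_j=G$, and the factor $G$ can be dropped. Solutions started at a finite time obey the same bound up to a constant. Hence $\mathbb E|\ln u_i|$ stays bounded, and all agents have the growth rate $g=\mathbb E\,\overline{ru}$.

Write Eq. (1) as $\dot x=Ax$. Let $A'$ be the derivative of $A$ with respect to a sharing rate, or to a factor multiplying $r$. Differentiate $T^{-1}\ln y(T)$ and let $T\to\infty$, using Eq. (S2) for dominated convergence. This shows that $g$ is continuously differentiable, with derivative

$$\mathbb E\big[v^{\mathsf T}A'(\pi u)/Z\big].\tag{S3}$$

In particular, $\sum_i\alpha_i\partial_ig=-\mathbb E[\overline{vQu}/Z]$, which gives Eq. (3) for equal rates.

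We often use that an integrable derivative of a stationary process has mean zero. For equivalent agents with a common rate, $\mathbb Eu_1=1$, and applying this fact to $\ln u_1$ gives

$$g(\alpha)-\mu=\alpha\,\mathbb E[(u_1-1)^2/u_1]>0.\tag{S4}$$

For a common rate there is also the Feynman–Kac formula

$$y(t)/y(s)=\mathrm E_I\exp\int_s^tr_{I(t')}(t')\,dt',\tag{S5}$$

where the index $I$ starts with law $u(s)/G$ and is redrawn uniformly at rate $\alpha$. Separating the paths with no redraw gives

$$g(\alpha)\le T^{-1}\,\mathbb E\ln\Big[e^{\max_i\int_0^Tr_i}+\alpha T\,e^{\int_0^T\max_ir_i}\Big].\tag{S6}$$

Letting $\alpha\to0$ and then $T\to\infty$ shows $g(0^+)=\mu$. So $\alpha^*$ exists whenever $g$ is eventually decreasing or tends to $\mu$ at infinity.

### S2. Proof of Theorem 1

**Equilibria are symmetric.** This step uses only that the agents are equivalent. It is a one-dimensional form of the Ding–Song–Sun inequality for random-field Ising models [15], and we prove it directly.

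Put $\alpha_1=\alpha e^{-\eta}$ and $\alpha_2=\alpha e^{\eta}$ with $\eta>0$. In the variables $\sqrt{\alpha_i}\,x_i$, the matrix $A$ is symmetric, with off-diagonal entries $\alpha/2$. The logarithm $s$ of the ratio of these variables obeys

$$\dot s=2h+\alpha\sinh\eta-\alpha\sinh s.\tag{S7}$$

Let $s'$ be its backward counterpart. Formula (S3), applied in these variables, gives

$$\partial_\eta g=\tfrac\alpha2(M\cosh\eta-\sinh\eta),\qquad M=\mathbb E\tanh\tfrac{s+s'}2.$$

Let $s_\pm$ solve Eq. (S7) with parameters $\pm\eta$ and the same $h$. The half-difference $\delta=(s_+-s_-)/2$ obeys

$$\dot\delta=\alpha\sinh\eta-\alpha\cosh\tfrac{s_++s_-}2\,\sinh\delta.$$

The interval $[0,\eta]$ is invariant, so $0\le\delta\le\eta$. The same holds for the backward half-difference $\delta'$. The symmetry $h\to-h$ gives

$$2M=\mathbb E\Big[\tanh\tfrac{s_++s_+'}2-\tanh\tfrac{s_-+s_-'}2\Big]\le2\,\mathbb E\tanh\tfrac{\delta+\delta'}2\le2\tanh\eta.$$

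Equality would force $\delta\equiv\eta$, then $s_\pm\equiv\pm\eta$, and hence $h\equiv0$. So $g$ is strictly decreasing in $|\eta|$, and every cooperative equilibrium is symmetric.

**The ceiling.** For equal rates write $u=(1+a,1-a)$ and $v=(1+b,1-b)$. Then

$$\dot a=h(1-a^2)-\alpha a,\qquad g-\mu=\mathbb E[ha],\qquad-g'=\mathbb E\frac{ab}{1+ab}.$$

The variables $a,b$ have the same symmetric law. By Eq. (S2), $1/(1-|a|)$ is square integrable. Define the odd function

$$\phi(a)=\int_0^a\sqrt{\frac{1-z^2}{(1+z^2)^3}}\,dz,$$

and let $F(a,b)=\frac{ab}{1+ab}-\phi(a)\phi(b)$. Since $(1-a^2)(1-b^2)\le(1-ab)^2$ and $(1+a^2)(1+b^2)\ge(1+ab)^2$,

$$\partial_a\partial_bF=\frac{1-ab}{(1+ab)^3}-\phi'(a)\phi'(b)\ge0.$$

Both $a$ and $b$ are increasing functionals of $h$. Approximating $h$ by step functions, positive association gives

$$H(z,z'):=\mathbb P(a>z,\,b>z')-\mathbb P(a>z)\,\mathbb P(b>z')\ge0.$$

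Let $\tilde b$ be an independent copy of $b$. Hoeffding's identity, which follows from two integrations by parts (see [16]), gives

$$\mathbb EF(a,b)-\mathbb EF(a,\tilde b)=\iint H\,\partial_a\partial_bF\ge0.$$

To handle the singularity of $F$, apply this to $F(\lambda a,\lambda b)$ and let $\lambda\uparrow1$ by dominated convergence. As $\mathbb E\phi(a)=0$, we obtain

$$-g'\ge\mathbb E[\phi(a)\phi(b)]+\mathbb E\frac{a\tilde b}{1+a\tilde b}.\tag{S8}$$

Both terms are controlled by $m=\mathbb E[a^2/\sqrt{1-a^4}]>0$. By symmetry and the inequality $(1-a^2\tilde b^2)^2\ge(1-a^4)(1-\tilde b^4)$,

$$\mathbb E\frac{a\tilde b}{1+a\tilde b}=-\mathbb E\frac{a^2\tilde b^2}{1-a^2\tilde b^2}\ge-m^2.$$

Reversibility and Cauchy–Schwarz give

$$\mathbb E[\phi(a)\phi(b)]=\mathbb E\big[\mathbb E[\phi(a)\mid\omega_0]^2\big]\ge\frac{\mathbb E[h\phi(a)]^2}{\operatorname{Var}h}.$$

Stationarity of $\int_0^a\phi(z)(1-z^2)^{-1}dz$ gives $\mathbb E[h\phi(a)]=\alpha\,\mathbb E[a\phi(a)/(1-a^2)]$. For $0<a<1$,

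$$\phi(a)>\sqrt{1-a^2}\int_0^a\frac{dz}{(1+z^2)^{3/2}}=a\sqrt{\frac{1-a^2}{1+a^2}},$$

so $\mathbb E[h\phi(a)]>\alpha m$. Equation (S8) now yields

$$-g'(\alpha)>\Big(\frac{\alpha^2}{\operatorname{Var}h}-1\Big)m^2,$$

which proves the ceiling.

**Existence.** By S1, $\alpha^*$ exists. By the first step, $(\alpha^*,\alpha^*)$ maximizes $g$ over all pairs of positive rates. An agent who deviates to rate zero makes the system triangular and obtains the growth rate $\mu<g(\alpha^*)$. So $(\alpha^*,\alpha^*)$ is a Nash equilibrium.

**Sharpness.** Rescale time so that $\operatorname{Var}h=1$, and let $h$ be OU. Put $\Gamma=\mathbb E[ha]$, $m_2=\mathbb Ea^2$ and $q=\mathbb E[h^2a^2]$. Itô's formula and stationarity, applied to $ha$, $a^2$, $ha^3$ and $(h^2-1)a^2$, give in turn

$$\Gamma=\frac{\tau(1-q)}{1+\alpha\tau},\qquad\alpha m_2=\Gamma-\mathbb E[ha^3],$$

$$0\le\mathbb E[ha^3]\le3\tau q,\qquad|q-m_2|\le\tau\,\mathbb E|(h^3-h)a|\le\tau\sqrt{10m_2}.$$

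For telegraph noise the same relations hold, with $q=m_2$.

At $\alpha=1$ we get $m_2\le\tau$, and hence $\Gamma/\tau\ge1-2\tau-o(\tau)$. At $\alpha^*<1$ the gain $\Gamma$ is at least as large, so

$$q+\alpha^*\tau\le2\tau+o(\tau).$$

It follows that $m_2=q+o(\tau)$ and $\alpha^*m_2=\tau(1+O(\tau))$. Therefore $1/\alpha^*+\alpha^*\le2+o(1)$, which forces $\alpha^*\to1$. ∎

### S3. Proof of Theorem 2

Use the inner product $f\cdot f'=\overline{ff'}$ on vectors with $\bar f=0$, and let $\kappa=\min_i\alpha_i$. On this space $Q$ is self-adjoint, and

$$f\cdot Qf=\sum_i\pi_i\alpha_i\Big(f_i-G^{-1}\sum_jf_j\Big)^2\ge\kappa|f|^2.$$

Put $a=u-1$, $b=v-1$, $\zeta=a\cdot b=Z-1$ and $\tilde r=r-\bar r$. Equation (S1) becomes

$$\dot a=\tilde r-(\tilde r\cdot a)a+Ba-Qa,\qquad Ba=\tilde ra-\overline{\tilde ra},$$

with $|\tilde r|\le W/2$ and $\|B\|\le W$. Let $a_0=W/[2(\kappa-W)]$, which is less than $1$ by hypothesis. When $|a|=a_0$,

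$$\tfrac12\tfrac{d}{dt}|a|^2\le\tfrac W2a_0(1-a_0^2)-(\kappa-W)a_0^2<0.$$

Hence $|a|\le a_0$, and likewise $|b|\le a_0$.

By reversibility, $\mathbb E[a^{\otimes k}\mid\omega_0]$ and $\mathbb E[b^{\otimes k}\mid\omega_0]$ are the same tensor $f_k(\omega_0)$. Conditional independence gives

$$\begin{aligned}
n_k&:=\mathbb E\zeta^k=\mathbb E|f_k|^2,\\
q_k&:=\mathbb E[\zeta^{k-1}\,b\cdot Qa]=\mathbb E[f_k\cdot(Q\otimes I)f_k]\ge\kappa n_k,\\
j_k&:=\mathbb E[\zeta^k\,\tilde r\cdot a]=\mathbb E[\zeta^k\,\tilde r\cdot b]=\mathbb E[(\tilde r\otimes f_k)\cdot f_{k+1}]\le\tfrac W2\sqrt{n_kn_{k+1}}.
\end{aligned}$$

In the same way, $\mathbb E[\zeta^{k-1}\,b\cdot Ba]\le Wn_k$.

For $t>0$, the Markov property and Cauchy–Schwarz give

$$\mathbb E\big[(a(-t)\cdot b(0))^k\big]=\mathbb E[f_k(\omega_{-t})\cdot f_k(\omega_0)]\le n_k,$$

with equality at $t=0$. The left side has a one-sided derivative there, because $\dot a$ is bounded and continuous in probability. Thus $\mathbb E[\zeta^{k-1}\,\dot a\cdot b]\ge0$, and substituting for $\dot a$ gives

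$$(1-W/\kappa)\,q_k\le j_{k-1}-j_k\qquad(k\ge1).$$

The sequence $j_k$ is therefore nonincreasing. It tends to zero because $|\zeta|\le a_0^2$, so it is nonnegative. Consequently

$$(1-W/\kappa)\,q_{k+1}\le j_k\le\frac W{2\kappa}\sqrt{q_kq_{k+1}},$$

that is, $q_{k+1}\le a_0^2q_k$. Expanding $1/Z$ in Eq. (S3),

$$-\sum_i\alpha_i\partial_ig=q_1-q_2+q_3-\dots\ge(1-a_0^2)\,q_1.$$

If $q_1=0$, then $q_2=0$ and $f_2=0$. This gives $a\equiv0$ and $\tilde r\equiv0$, which is excluded. ∎

### S4. Upper bounds in Theorem 3

Normalize $\mu=0$ and $\operatorname{Var}r_1=\sum_kc_k=1$, and put $L=\ln G$. The letters $c,C$ denote positive absolute constants. Let $\chi$ be the covariance function, and set

$$D(t)=\int_0^t\chi,\qquad V(t)=\operatorname{Var}\int_0^tr_1\le2tD(t).$$

The function $D$ is concave, with $D(t)\le t$. For a common rate $\alpha$, define

$$d=D(1/\alpha),\qquad\theta=d/\alpha\le\alpha^{-2},\qquad\epsilon=\min(1,d^2)/32.$$

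The parameter $\theta$ measures the noise accumulated during a time $1/\alpha$. Lemma 1 treats very small $\theta$, and Lemma 2 will treat the rest. Both use Duhamel's formula

$$y(t)u_i(t)=\int_{-\infty}^t\alpha e^{-\alpha(t-s)}e^{\int_s^tr_i}\,y(s)\,ds.\tag{S9}$$

No boundary term survives, since at time $s$ its relative size is $\exp(-\int_s^t\alpha/u_i)\le e^{-\alpha(t-s)/G}$.

**Lemma 1.** *There are absolute constants $\theta_0>0$ and $K_0\ge1$ such that $g'(\alpha)<0$ whenever $\theta\le\theta_0L^{-7}$ and $\alpha\ge K_0/\sqrt L$.*

*Proof.* Let $X_i(t)=\int_{-t}^0r_i$. Let $Y_k$ be the largest oscillation of any $X_i$ on the block $[k/\alpha,(k+1)/\alpha]$. For $t\le1/\alpha$ we have $V(t)\le2\theta\alpha t$. The Sudakov–Fernique comparison with Brownian motion, Gaussian concentration and a union bound over $i$ then give $\|Y_k\|_p\le C\sqrt{\theta(p+L)}$.

Let $\Xi$ be the larger of $\sup_nn^{-1}\sum_{k<n}Y_k$ and its analogue for the future noise. Then $|X_i(t)|\le\Xi(1+\alpha t)$. By the maximal ergodic inequality,

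$$\|\Xi\|_p\le C\sqrt{\theta(p+L)}\qquad(p\ge2).$$

Take $p=100L$. For small $\theta_0$ we have $10\|\Xi\|_p\le\theta^{1/4}/e$. By Markov's inequality, the event $\mathcal G=\{\Xi\le1/10\}$ satisfies

$$\mathbb P(\mathcal G^c)\le\theta^{17}G^{-100}.\tag{S10}$$

We now linearize on $\mathcal G$. Within block $k$, the exponent in Eq. (S5) has absolute value at most $Y_k$ times one plus the number of redraws. That number has mean at most one. Jensen's inequality therefore gives $y(-t)/y(0)\le e^{2\Xi(1+\alpha t)}$. By Eq. (S9),

$$u_i=\int_0^\infty\psi(t)\,\frac{e^{X_i(t)}}{\overline{e^{X(t)}}}\,dt,\qquad\psi(t)=\alpha e^{-\alpha t}\,\overline{e^{X(t)}}\,\frac{y(-t)}{y(0)}\le\alpha e^{-\alpha t+3\Xi(1+\alpha t)}.$$

Averaging over $i$ shows that $\psi$ is a probability density. On $\mathcal G$, its upper bound therefore implies $\int|\psi-\alpha e^{-\alpha t}|\le C\Xi$. By Cauchy–Schwarz, $\int(1+\alpha t)|\psi-\alpha e^{-\alpha t}|\le C\sqrt\Xi$. Taylor's formula gives

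$$\Big|e^{X_i}/\overline{e^X}-1-(X_i-\bar X)\Big|\le C\,\Xi^2(1+\alpha t)^2e^{2\Xi(1+\alpha t)}.$$

Hence, on $\mathcal G$,

$$u_i-1=\ell_i-\bar\ell+O(\Xi^{3/2}),\qquad\ell_i=\int_0^\infty\alpha e^{-\alpha t}X_i(t)\,dt,\qquad|\ell_i|\le2\Xi.\tag{S11}$$

Jensen's inequality also gives $u_i\ge\exp[-2\Xi\int(1+\alpha t)\psi]\ge c$ there, so $Z\ge c$. The same statements hold for $v$, with variables $\ell_i'$.

The pairs $(\ell_i,\ell_i')$ are independent, centered and Gaussian, and

$$\operatorname{Var}\ell_i=\alpha^{-1}\int_0^\infty e^{-\alpha t}\chi(t)\,dt\in[\theta/e,\,C\theta].$$

Their empirical covariance $\zeta_0$ thus has $\|\zeta_0\|_4\le C\theta$ and $\operatorname{Var}\zeta_0\le C\theta^2/G$.

Put $\zeta=Z-1$. On $\mathcal G$ we have $|\zeta-\zeta_0|\le C\Xi^{5/2}$. On its complement we use Eq. (S10), the bound $|\zeta|\le G$, and the bound $\|1/Z\|_2\le CL$ from Eq. (S2). This gives

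$$\mathbb E(\zeta-\zeta_0)^2\le C(\theta L)^{5/2}\le C\theta^2/L,\qquad|\mathbb E\zeta|\le C\theta,$$

$$\mathbb E[\zeta^2/Z]\le C(\mathbb E\zeta)^2+C\theta^2/L.$$

It remains to bound $\mathbb E\zeta$ from below. Reversibility and Cauchy–Schwarz give

$$\mathbb E\zeta=\mathbb E\big[\mathbb E[u_1-1\mid\omega_0]^2\big]\ge\mathbb E[r_1(u_1-1)]^2=g^2.$$

By Eq. (S4) and Cauchy–Schwarz, $g\ge\alpha(\mathbb E|u_1-1|)^2$. By Eqs. (S10) and (S11), $\mathbb E|u_1-1|\ge c\sqrt\theta$ for small $\theta_0$. So $\mathbb E\zeta\ge c\alpha^2\theta^2$, and for small $\theta_0$,

$$-g'=\mathbb E\zeta-\mathbb E[\zeta^2/Z]\ge\tfrac12\mathbb E\zeta-C\theta^2/L\ge(cK_0^2-C)\,\theta^2/L.$$

This is positive for large $K_0$. ∎

**Lemma 2.** *There is an absolute constant $C_1$ with the following property. If $g'(\alpha)=0$, $V(2T)\le L/20$ and $C_1(1+T)^8G^{-3/10}\le\epsilon$, then*

$$\alpha T\le4\ln(1+2/\epsilon).$$

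*Proof.* Define $z(t)$ by $yzZ\equiv1$. Then $zv$ solves the linear adjoint equation and obeys the time reverse of Eq. (S9). Put

$$E(s,t)=\overline{\exp\textstyle\int_s^tr},\qquad k(s,t)=\alpha e^{-\alpha(t-s)}E(s,t),\qquad n(s,t)=\alpha\,y(s)k(s,t)z(t).$$

Averaging the two Duhamel formulas over $i$ gives

$$y(0)=\int_{-\infty}^0y(s)k(s,0)\,ds,\qquad z(0)=\int_0^\infty k(0,t)z(t)\,dt.\tag{S12}$$

Multiplying them before averaging gives $\iint_{s<0<t}n(s,t)=1$. Let $\mathbf P$ be the joint law of the noise and of a pair $s<0<t$ drawn with density $n$, and let $\mathbf E$ be its expectation. The pair represents the last and the next sharing event along a lineage of wealth.

By stationarity, $\mathbb En(s,t)=N(t-s)$ for some function $N$. Under $\mathbf P$, both $|s|$ and $t$ have the density $f(t)=\int_t^\infty N$. Since $g'(\alpha)=0$,

$$f(t)\le f(0)=\alpha\,\mathbb E[y(0)z(0)]=\alpha\,\mathbb E[1/Z]=\alpha.$$

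Multiplying the two equations (S12) gives

$$\frac1Z=\iint_{s<0<t}n\,R,\qquad R(s,t)=\frac{E(s,0)E(0,t)}{E(s,t)}.$$

Thus $\mathbf ER=1$. For $0\le T'\le T$, the part of this integral with $t>T'$ is $y(0)\int_{T'}^\infty k(0,t)z(t)\,dt$, whose mean is $f(T')/\alpha$. The part with $|s|>T'$ has the same mean. With $\mathcal B=\{|s|,t\le T'\}$, we obtain

$$\mathbf E[(1-R)\mathbf 1_{\mathcal B}]+\mathbf P(\mathcal B^c)=\mathbf E[R\,\mathbf 1_{\mathcal B^c}]\le2f(T')/\alpha.\tag{S13}$$

We next compare $R$ with its law-of-large-numbers value

$$R_0(s,t)=\exp\Big[-\operatorname{Cov}\Big(\int_s^0r_1,\int_0^tr_1\Big)\Big]\le1.$$

Let $\delta(s,t)=E(s,t)e^{-V(t-s)/2}-1$, and let $\delta^*$ be the supremum of $|\delta|$ on $[-T,0]\times[0,T]$. As $\delta(0,0)=0$,

$$\delta^*\le\int|\partial_s\delta(s,0)|\,ds+\int|\partial_t\delta(0,t)|\,dt+\iint|\partial_s\partial_t\delta|\,ds\,dt.$$

Each derivative is an average of $G$ independent centered variables. Each variable is a normalized exponential, of $L^8$ norm at most $e^{7V(2T)/2}\le G^{7/40}$, times a polynomial in $r_i(s),r_i(t)$, of $L^8$ norm at most $C(1+T)^2$. Hence

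$$\|\delta^*\|_4\le C(1+T)^4G^{-13/40}.$$

By Jensen's inequality, $1+\delta\ge G^{-1/40}e^{-U}$ with $U=\int_{-T}^T|\bar r|$. Also $\mathbb Ee^{2U}\le2e^{8T^2/G}\le C$. Since $R=R_0(1+\delta(s,0))(1+\delta(0,t))/(1+\delta(s,t))$,

$$\mathbb E\sup_{|s|,t\le T}(R-R_0)_+\le G^{1/40}\,\mathbb E\big[e^U(3\delta^*+\delta^{*2})\big]\le C(1+T)^8G^{-3/10}\le\epsilon/4$$

for a suitable $C_1$. Because $n$ integrates to one for each realization of the noise, this also bounds $\mathbf E[(R-R_0)\mathbf 1_{\mathcal B}]$.

Finally, let $\mathcal H=\{|s|,t\ge1/(4\alpha)\}$. Since $f\le\alpha$, we have $\mathbf P(\mathcal H)\ge1/2$. On $\mathcal H$, Jensen's inequality and the concavity of $D$ give

$$-\ln R_0=\sum_kc_k\tau_k^2(1-e^{-|s|/\tau_k})(1-e^{-t/\tau_k})\ge D\big(\tfrac1{4\alpha}\big)^2\ge\frac{d^2}{16},$$

so $1-R_0\ge\epsilon$ there. It follows that

$$(1-R_0)\mathbf 1_{\mathcal B}+\mathbf 1_{\mathcal B^c}\ge\epsilon\mathbf 1_{\mathcal H}+\tfrac12\mathbf 1_{\mathcal B^c}.$$

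Put $S(T')=\mathbf P(t>T')$, so that $S'=-f$. Equation (S13) now gives $\epsilon/4+S/2\le-2S'/\alpha$ on $[0,T]$. Thus $S+\epsilon/2$ decays at rate at least $\alpha/4$, and

$$\epsilon/2\le(1+\epsilon/2)\,e^{-\alpha T/4}.\qquad∎$$

**Proof of Eq. (5).** Let $K\ge K_0$ be large, and suppose that $g'(\alpha)=0$ for some $\alpha\ge K/\sqrt L$. By Lemma 1,

$$\theta_0L^{-7}<\theta\le L/K^2.$$

So $L^8>\theta_0K^2$, and $G$ is large when $K$ is.

Choose $T$ by $\alpha T=\sqrt{L/(160\theta)}$, which is at least $K/13$. Concavity of $D$ gives $V(2T)\le8\theta(\alpha T)^2=L/20$. Also $T\le CL^{9/2}$, and $\epsilon\ge cL^{-15}$ because $d=\alpha\theta$. Lemma 2 therefore applies for large $K$ and gives

$$\alpha T\le C+8\max(0,\ln(1/d)).$$

On the other hand, $L/\theta=\alpha L/d\ge K\sqrt L/d$, so

$$\alpha T\ge c\sqrt K\max(1,d^{-1/2}).$$

For large $K$ these bounds are incompatible, whatever the value of $d$. Hence $g'$ has no zero on $[K/\sqrt L,\infty)$. It is continuous, and it is negative for very large $\alpha$ by Lemma 1, since $\theta\le\alpha^{-2}$. This proves Eq. (5). ∎

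**Fixed covariance.** For large $G$, every zero of $g'$ is below $1$ by Eq. (5). There $d\ge D(1)$, so $\epsilon$ is bounded below independently of $G$. Take $T=L/[80D(\infty)]$, for which $V(2T)\le L/20$. Lemma 2 gives $\alpha=O(1/L)$. ∎

### S5. The example in Theorem 3

Take independent OU noises with mean zero, variance one and $\tau=C_2\sqrt L$, where $C_2$ is a large absolute constant. The maximizer $\alpha^*$ exists by Eq. (5) and S1. We show that a large gain is available, and that a zero of $g'$ with a small rate cannot achieve it.

First set $\alpha=1/\tau$. For $-2\tau\le s\le-\tau$,

$$k(s,0)\ge\frac{e^{-2}}{\tau G}\exp\max_i\int_s^0r_i,\qquad\mathbb E\max_i\int_s^0r_i\ge c\,\tau\sqrt L.$$

Restrict the first integral in Eq. (S12) to this range and apply Jensen's inequality. Since $\mathbb E\ln[y(s)/y(0)]=gs$, we find $\tfrac32g\tau\ge c\tau\sqrt L-L-2$. For large $C_2$,

$$g(\alpha^*)\ge g(1/\tau)\ge c\sqrt L.\tag{S14}$$

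Now set $\alpha=\alpha^*$, so that $\mathbb E[1/Z]=1$. The probability vector $P_i=u_iv_i/(GZ)$ obeys $\dot P_i=\alpha(v_i-u_i)/(GZ)$. Hence

$$\mathbb E\|P(t)-P(0)\|_1^2\le2\,\mathbb E\|P(t)-P(0)\|_1\le4\alpha t.$$

Replace $r$ by $\beta r$. By the Feynman–Kac formula with a fixed initial condition, the growth rate is convex in $\beta$ and vanishes at $\beta=0$. Its value at $\beta=1$ is thus at most its derivative there. By Eq. (S3), this means $g\le\mathbb E\sum_ir_iP_i$.

Average this inequality over $t\in[0,T]$ and replace $P(t)$ by $P(0)$. Using $V(T)\le2\tau T$ and Cauchy–Schwarz,

$$g\le\frac1T\,\mathbb E\max_i\int_0^Tr_i+\big\|\max_i|r_i|\big\|_2\sqrt{4\alpha T}\le C\sqrt L\,\Big(\sqrt{\tau/T}+\sqrt{\alpha T}\Big).$$

The choice $T=\sqrt{\tau/\alpha}$ gives $g(\alpha^*)\le C\sqrt L\,(\alpha^*\tau)^{1/4}$. Comparison with Eq. (S14) shows that $\alpha^*\tau$ is bounded below by an absolute constant. Hence $\alpha^*\ge c/\sqrt L$. ∎

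### S6. The two counterexamples

In both examples $r=(h,-h)$, the agents are equivalent, and $\mu=0$. Since $|a|\le\sup|h|/\alpha$, we have $g\le\sup|h|^2/\alpha$. So $\alpha^*$ exists, and $(\alpha^*,\alpha^*)$ is a Nash equilibrium by the symmetry and existence steps of S2.

**Periodic noise.** Let $h=\varepsilon\cos(t+\varphi)$ with $\varepsilon\le1$. The stationary solution of Eq. (S7) with $\eta=0$ satisfies $s(t+\pi)=-s(t)$. It therefore vanishes in every interval of length $\pi$, which gives $|s|\le2\pi\varepsilon$. By Eq. (S4),

$$g=\alpha\,\mathbb E\sinh^2(s/2)\le C\alpha\varepsilon^2,$$

and also $g\le\varepsilon^2/\alpha$. For $\alpha$ in a compact subset of $(0,\infty)$, linearizing the equation for $a$ gives

$$g=\frac{\varepsilon^2\alpha}{2(1+\alpha^2)}+O(\varepsilon^4).$$

These three estimates imply $\alpha^*\to1$ as $\varepsilon\to0$, although $W=2\varepsilon\to0$.

**Intermittent noise.** Let $h_0$ be symmetric $\pm1$ telegraph noise with unit correlation time, and let $g_0(\alpha)$ be its growth rate. Put $h=\iota h_0$, where $\iota\in\{0,1\}$ is an independent Markov chain with mean $p$ and relaxation rate $\lambda$. This environment is reversible, and $\operatorname{Var}h=p$.

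Stationary solutions of Eq. (S7) with $\eta=0$ satisfy $|\sinh s|\le2/\alpha$, and solutions with the same forcing approach each other at rate at least $\alpha$. Hence $g(\alpha)\to p\,g_0(\alpha)$ as $\lambda\to0$, uniformly on compact subsets of $(0,\infty)$.

Uniformly in $\lambda$, we have $g\le1/\alpha$, and Eq. (S6) gives $g\le\sqrt{2/T}+\alpha e^T$ for every $T>0$. So $\alpha^*$ stays in a compact set as $\lambda\to0$, and it accumulates on maximizers of $g_0$. These are bounded away from zero and do not depend on $p$. Choosing first $p$ and then $\lambda$ small makes $\alpha^*/\sqrt{\operatorname{Var}h}$ arbitrarily large.
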